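\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of the Rate Region of Two-Round Decentralized
Secure Aggregation with User Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-round decentralized secure aggregation, $K$ users with independent
uniform inputs over a finite field use correlated keys and broadcast
messages to compute the sum of the first-round survivors' inputs. At least
$U$ users survive, where $1\le U\le K-1$. A user who colludes with up to $T$
others must learn nothing more, even from the delayed messages of dropped
users. Li, Zhang, Zhao, Yu, and Caire proved that this is impossible when
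$U\le T+1$, and that otherwise the rate region of the two rounds is
$R_1\ge 1$, $R_2\ge 1/(U-T-1)$. We give a short, self-contained proof of the
whole theorem. Security of the known scheme follows from one change of
variables, with no computation of key entropies. Infeasibility and both rate
bounds follow from one decoding equation for the input of a single user. The
only tools are Lagrange interpolation and basic properties of entropy.
\end{abstract}

\section{Introduction}

Secure aggregation lets the participants in federated learning add up their
local updates while keeping each update private~\cite{Bonawitz}. For a server
that must tolerate user dropouts, Zhao and Sun~\cite{ZhaoSun} found the
optimal two-round communication rates under information-theoretic security.
The LightSecAgg protocol of So et al.~\cite{So} attains these rates with much
smaller keys. Zhu, Wan, and Caire~\cite{Zhu} study a model that also counts
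the cost of distributing the keys.

In decentralized secure aggregation (DSA)~\cite{Zhang} there is no server,
and the users decode the sum themselves. Li, Zhang, Zhao, Yu, and
Caire~\cite{Li} determined the rate region of DSA with dropouts and
collusion. Their security proof starts from a $(T+1)$-private maximum
distance separable (MDS) matrix, derives an independence lemma for the keys,
and bounds the leakage by six entropy terms, two of which are compared by
cases. The server-based security proofs likewise pass through a lemma on the
entropies or independence of the keys \cite[Lemma~1]{ZhaoSun},
\cite[Lemma~1]{So}. The converse in~\cite{Li} consists of a lemma on partial
sums and three separate arguments, one for infeasibility and one for each
rate.

This paper reproves the theorem of~\cite{Li} without these lemmas. No result
on secure aggregation or secret sharing is assumed.

\subsection{Summary of Contributions}

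\begin{itemize}
\item \emph{Security by one substitution.} We translate each key polynomial
by a polynomial that encodes the corresponding input and vanishes at the
coalition's points. The coalition's whole view then becomes an explicit
function of what it is allowed to know and of independent noise. One formula
covers all coalitions and all survivor sets.

\item \emph{The converse from one equation.} We apply correctness when all
users survive the first round, and security when all but user $K$ do. The
two sums differ by the input of user $K$. One equation for this input gives
both rate bounds, and infeasibility is the degenerate case of the second.
\end{itemize}

The ingredients have the following origins. The scheme is that
of~\cite{So,Li}, written in the polynomial form of ramp, or packed, secret
sharing~\cite{Shamir,BlakleyMeadows,FranklinYung}. This form is also used for
DSA in~\cite{Tang}. Small fields are handled by a field extension, as
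in~\cite{ZhaoSun}. Adding a polynomial that vanishes at the corrupted
parties' points is a standard privacy argument in multiparty computation;
see, e.g., \cite{CDN}. In the converse, the first-round bound is the argument
of~\cite{Li}, and the underlying inequality is the one behind Shannon's bound
on key length~\cite{Shannon}. Playing correctness for one survivor set
against security for another is an idea of~\cite{ZhaoSun,Li}. Our
contribution is the shorter proof obtained from the two choices listed above.

\section{Problem Statement}\label{sec:model}

We use the model of~\cite{Li}. Fix a finite field $\F_q$ and integers
$K\ge3$, $1\le U\le K-1$, and $T\ge0$. Entropies are in $q$-ary units, and
$[K]=\{1,\dots,K\}$.

User $k$ holds $V_k=(W_k,Z_k)$, an input and a key. The inputs are
independent and uniform on $\F_q^L$, where $L\ge1$. The keys may be
correlated in any way, but they are jointly independent of the inputs. A set
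in a subscript denotes a tuple, as in $V_\Ac=(V_k)_{k\in\Ac}$. We write
$W=W_{[K]}$ and
\[
S(\Ac)=\sum_{k\in\Ac}W_k .
\]

\textbf{First Round:} User $k$ broadcasts $X_k\in\F_q^{L_X}$, a function of
$V_k$. We write $X=X_{[K]}$. The survivors of this round form an arbitrary
set $\Uc_1\subseteq[K]$ with $|\Uc_1|\ge U$. The messages $X_k$ do not depend
on $\Uc_1$.

\textbf{Second Round:} Knowing $\Uc_1$, each user $k\in\Uc_1$ broadcasts
$Y_k^{\Uc_1}\in\F_q^{L_Y}$, again a function of $V_k$. The survivors of this
round form an arbitrary set $\Uc_2\subseteq\Uc_1$ with $|\Uc_2|\ge U$.

\textbf{Correctness:} For all such $\Uc_1,\Uc_2$ and every $u\in\Uc_2$,
\begin{equation}\label{eq:cor}
H\bigl(S(\Uc_1)\bigm|X_{\Uc_1},\,Y^{\Uc_1}_{\Uc_2},\,V_u\bigr)=0 .
\end{equation}

\textbf{Security:} A user $u$ and a set $\mathcal T$ of at most $T$ colluders
form a coalition $\Cc=\mathcal T\cup\{u\}$. Thus $\Cc$ is any subset of $[K]$
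with $1\le|\Cc|\le T+1$. For every $\Uc_1$ and every coalition,
\begin{equation}\label{eq:sec}
I\bigl(W;\,X,\,Y^{\Uc_1}_{\Uc_1}\bigm|S(\Uc_1),\,V_\Cc\bigr)=0 .
\end{equation}
The coalition sees all of $X$, because a message counted as dropped may only
have been late. In~\cite{Li}, the messages of user $u$ are omitted from
\eqref{eq:cor} and \eqref{eq:sec}. They are functions of $V_u$, so including
them changes neither quantity.

\textbf{Rates:} A choice of keys and messages that satisfies \eqref{eq:cor}
and \eqref{eq:sec} is called a scheme. It achieves the pair
$(R_1,R_2)=(L_X/L,\,L_Y/L)$. The closure of the set of achieved pairs is
denoted by $\mathcal R^*$.

\section{Main Result}

\begin{theorem}[Li, Zhang, Zhao, Yu, and Caire~\cite{Li}]\label{thm:main}
In the model of Section~\ref{sec:model}, for every finite field $\F_q$ and
all $K\ge3$, $1\le U\le K-1$, and $T\ge0$,
\[
\mathcal R^*=
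\begin{cases}
\emptyset & \text{if } U\le T+1,\\[2pt]
\bigl\{(R_1,R_2): R_1\ge1,\ R_2\ge\frac1{U-T-1}\bigr\} & \text{if } U>T+1.
\end{cases}
\]
\end{theorem}

Section~\ref{sec:ach} proves achievability and Section~\ref{sec:con} proves
the converse. We make two comments on the statement.

\emph{1) Range of $T$:} The theorem is stated in~\cite{Li} for $T\le K-3$.
Our proof does not use this restriction. All larger values of $T$ fall in the
infeasible case.

\emph{2) The role of $U-T-1$:} A coalition can compute $T+1$ second-round
messages by itself. Any $U$ of the messages meant for $\Uc_1=[K]$ would let
it unmask a late user. The $U-T-1$ messages that it lacks must therefore be
long enough to act as a secret key for that user's input. If it lacks none,
no scheme exists.

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

We first show the substitution in a small case. The general proof does not
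depend on the example.

\subsection{Example: $K=4$, $U=3$, $T=1$}

Let $q=5$ and $L=1$, and draw independent uniform polynomials
$f_1,\dots,f_4$ of degree at most $2$. User $k$ is given $f_k(0)$ and
$f_1(k),\dots,f_4(k)$. It sends $X_k=W_k+f_k(0)$ and, if $\Uc_1=\{1,2,4\}$
and $k\in\Uc_1$, it then sends $Y_k=(f_1+f_2+f_4)(k)$. The three values $Y_k$
determine $(f_1+f_2+f_4)(0)$, and subtracting this from $X_1+X_2+X_4$ gives
$S=W_1+W_2+W_4$.

For the coalition $\{1,3\}$, take $g(x)=2(x-1)(x-3)$, so that $g(0)=1$, and
put $h_i=f_i+W_i\,g$. The $h_i$ are uniform and independent of the inputs,
and $h_i$ agrees with $f_i$ at the points $1$ and $3$. With
$\bar h=h_1+h_2+h_4$, the messages are
\[
X_i=h_i(0),\qquad Y_1=\bar h(1),\qquad Y_2=\bar h(2)-3S,\qquad
Y_4=\bar h(4)-S .
\]
The coalition's own masks are $h_1(0)-W_1$ and $h_3(0)-W_3$. So the inputs
enter its view only through $S$, $W_1$, and $W_3$.

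\subsection{General Scheme for $U>T+1$}

Let $m=U-T-1$, choose $n$ with $q^n\ge K+m$, and put $L=mn$. A basis of
$F=\F_{q^n}$ over $\F_q$ identifies $F$ with $\F_q^n$ and preserves addition,
so we regard each input as an element of $F^m$.

Fix distinct points $a_1,\dots,a_K,b_1,\dots,b_m\in F$. Let $\Pc$ be the space
of polynomials over $F$ of degree less than $U$, and write
$f(b)=(f(b_1),\dots,f(b_m))$. We use Lagrange interpolation: any values at
$d$ distinct points are taken by exactly one polynomial of degree less than
$d$, and this polynomial depends linearly on the values.

Draw $(f_1,\dots,f_K)$ uniformly from $\Pc^K$, independently of $W$. The keys
and messages are
\begin{equation}\label{eq:scheme}
Z_k=\bigl(f_k(b),\,f_1(a_k),\dots,f_K(a_k)\bigr),\qquad
X_k=W_k+f_k(b),\qquad
Y_k^{\Uc_1}=\sum_{i\in\Uc_1}f_i(a_k).
\end{equation}

\emph{Rate:} Here $L_X=mn$ and $L_Y=n$, so $(R_1,R_2)=(1,1/m)$. Padding the
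messages with zeros and letting $n$ grow gives a dense subset of the claimed
region.

\emph{Correctness:} The messages $Y^{\Uc_1}_{\Uc_2}$ are the values of
$f=\sum_{i\in\Uc_1}f_i\in\Pc$ at $U$ or more distinct points. They determine
$f$, and $S(\Uc_1)=\sum_{i\in\Uc_1}X_i-f(b)$. This proves \eqref{eq:cor}.

\emph{Security:} Fix $\Uc_1$ and $\Cc$, and write $S=S(\Uc_1)$ and
$M=(X,Y^{\Uc_1}_{\Uc_1})$. For $w\in F^m$, let $g_w$ be the polynomial of
degree less than $m+|\Cc|$ with
\[
g_w(b)=w,\qquad g_w(a_k)=0\quad\text{for } k\in\Cc .
\]
It is linear in $w$, and it lies in $\Pc$ because $m+|\Cc|\le U$. Substitute
\[
h_i=f_i+g_{W_i},\qquad i\in[K].
\]
Given any value of $W$, the tuple $h=(h_1,\dots,h_K)$ is a translate of a
uniform element of $\Pc^K$, and so is uniform. Hence $h$ is independent of
$W$. In terms of $h$, \eqref{eq:scheme} reads
\begin{align*}
Z_k&=\bigl(h_k(b)-W_k,\,h_1(a_k),\dots,h_K(a_k)\bigr) && (k\in\Cc),\\
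X_k&=h_k(b) && (k\in[K]),\\
Y_k^{\Uc_1}&=\Bigl(\sum_{i\in\Uc_1}h_i(a_k)\Bigr)-g_S(a_k) && (k\in\Uc_1).
\end{align*}
Thus $(M,Z_\Cc)$ is a function of $(h,S,W_\Cc)$. By the chain rule and data
processing,
\[
I(W;M\mid S,W_\Cc,Z_\Cc)\le I(W;M,Z_\Cc\mid S,W_\Cc)
\le I(W;h\mid S,W_\Cc)=0 .
\]
The last equality holds because $h$ is independent of $W$ and $(S,W_\Cc)$ is
a function of $W$. This proves \eqref{eq:sec}.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:con}

\begin{lemma}\label{lem:len}
Let $c=\min\{U,T+1\}$. Every scheme satisfies $L\le L_X$ and
$L\le(U-c)L_Y$.
\end{lemma}

\begin{IEEEproof}
Write $Y_k=Y_k^{[K]}$ and $S'=S([K-1])$, so that $W_K=S([K])-S'$. Correctness
with $\Uc_1=[K]$, $\Uc_2=[U]$, and $u=1$ gives
\begin{equation}\label{eq:dec}
H(W_K\mid D)=0,\qquad\text{where } D=(X,\,Y_{[U]},\,V_1,\,S').
\end{equation}
Consequently, whenever a pair $(A,B)$ determines $D$,
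\begin{equation}\label{eq:key}
H(W_K\mid A)\le H(B)+H(W_K\mid A,B)\le H(B).
\end{equation}

Since $U\le K-1$, the pair $A=V_{[K-1]}$, $B=X_K$ determines $D$. As $W_K$ is
uniform and independent of $V_{[K-1]}$,
\[
L=H(W_K\mid V_{[K-1]})\le H(X_K)\le L_X .
\]

The pair $A=(S',V_{[c]},X)$, $B=Y_{[U]\setminus[c]}$ also determines $D$,
since $V_{[c]}$ determines $V_1$ and $Y_{[c]}$. Therefore
\begin{equation}\label{eq:second}
L=H(W_K\mid S',V_{[c]})=H(W_K\mid S',V_{[c]},X)
\le H\bigl(Y_{[U]\setminus[c]}\bigr)\le(U-c)L_Y .
\end{equation}
The first equality holds because $(S',V_{[c]})$ is a function of $V_{[K-1]}$.
The second holds because \eqref{eq:sec}, with $\Uc_1=[K-1]$ and $\Cc=[c]$,
gives $I(W_K;X\mid S',V_{[c]})=0$. These sets are admissible since
$K-1\ge U$ and $1\le c\le T+1$.
\end{IEEEproof}

\subsection{Infeasibility When $U\le T+1$}

Here $c=U$, so Lemma~\ref{lem:len} gives $L\le0$. Hence no scheme exists.

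\subsection{Rate Bounds When $U>T+1$}

Here $c=T+1$, so Lemma~\ref{lem:len} gives $R_1\ge1$ and $R_2\ge1/(U-T-1)$.
Both inequalities pass to the closure. This completes the proof of
Theorem~\ref{thm:main}.

\begin{remark}[Vanishing Error and Leakage]
A footnote in~\cite{Li} states that the theorem still holds with $o(L)$ in
place of zero in the two constraints. The proof above covers this case.
Suppose the left sides of \eqref{eq:cor} and \eqref{eq:sec} are at most
$\delta$ and $\varepsilon$. Then \eqref{eq:dec} and \eqref{eq:key} hold up to
an additive $\delta$, and the second equality of \eqref{eq:second} holds up
to $\varepsilon$. So $L\le L_X+\delta$ and
$L\le(U-c)L_Y+\delta+\varepsilon$, which give the same conclusions as
$L\to\infty$ when $\delta,\varepsilon=o(L)$.
\end{remark}

\begin{remark}[Why One Argument Suffices]
To bound $R_2$, Li et al.\ apply security to $[U+1]$ and correctness to the
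smaller set $[U]$. The hidden quantity is then the partial sum $S([U])$. When
$U\le T+1$ the coalition $[U]$ knows this sum, so infeasibility needs its own
proof. In Lemma~\ref{lem:len} security is applied to the smaller set, and the
hidden quantity $W_K$ belongs to a user outside the coalition for every $T$.
\end{remark}

\section{Conclusion}

The rate region of two-round DSA with dropouts follows from two short
arguments. A translation of the key polynomials shows that the known scheme
is secure. A comparison of two executions, in which user $K$ is late in the
first round or drops out in the second, shows that its rates are optimal for
$U>T+1$ and that no scheme exists for $U\le T+1$.

\end{document}
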